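\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\sF}{\mathscr F}
\newcommand{\sI}{\mathscr I}
\newcommand{\sC}{\mathscr C}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
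\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{A Normal Maximum Principle for Stochastic Evolution Equations with Jumps under Robustly Feasible Infinite-Dimensional and Conditional Expectation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a coercive stochastic evolution equation with jumps, Lipschitz coefficients and a closed control domain. Expectations and conditional expectations of functions of the state and control must lie in a closed convex subset of a Banach space, so infinitely many equalities are allowed. We assume that the controller can randomize arbitrarily early, independently of the conditioning $\sigma$-field. This is automatic if the controller observes the Brownian motion and the conditioning is on the jumps or is absent. We prove that, if the constraint stays feasible under small shifts of its level, then every locally optimal control is a global minimizer of a Lagrangian with cost multiplier one. For differentiable data this gives the stochastic maximum principle in normal form, with no convexity of the dynamics or cost and no condition on the linearized system. Counterexamples show that neither the feasibility hypothesis nor the randomization hypothesis can be dropped.
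\end{abstract}

\section{Introduction}

Let $V\subset H\subset V^*$ be a Gelfand triple, $W$ a Brownian motion and $\tilde N$ a compensated Poisson random measure. Our control system is
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)={}&[A(t)X(t)+b(t,X(t),u(t))]\,dt+[B(t)X(t)+g(t,X(t),u(t))]\,dW(t)\\
&+\int_E\sigma(t,e,X(t-),u(t))\,\tilde N(de,dt),\\
X(0)={}&x_0\in H,
\end{aligned}\right.
\end{equation}
and the quantity to be minimized is
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^Tl(t,X(t),u(t))\,dt+\Phi(X(T))\Big].
\end{equation}
The state constraint is $G(u)\in K$, where $K$ is a closed convex set in a Banach space and
\begin{equation}\label{constraint}
G(u)=\Big(\E\,\phi(X(T)),\ \ \E\,\psi(\cdot,X(\cdot)),\ \ \E[h(\cdot,X(\cdot),u(\cdot))\mid\sC],\ \ \E[\Psi(X(T))\mid\sC]\Big).
\end{equation}
Here $\sC$ is a given $\sigma$-field. When it is generated by the Poisson measure, the last two constraints are averaged over the Brownian noise but must hold in almost every jump scenario.

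The stochastic maximum principle is well developed; see \cite{Pe,TL} for finite dimensions and \cite{DM,LZ,HLT,LW} for evolution equations. Meng, Shi and Tang \cite{MST} treated \eqref{state}--\eqref{cost} with a convex control domain and one scalar constraint $\E\,\phi(X(T))=0$. Their main theorem gives a nonzero pair $(\lambda,\mu)$ for which the Hamiltonian satisfies a variational inequality. It allows $\lambda=0$, in which case the cost disappears from the conclusion. Frankowska and L\"u \cite{FL} allow closed control domains and running and terminal inequality constraints, for mild solutions without jumps. Multiplier rules for infinite-dimensional constraints, with applications to stochastic control, are given in \cite{BWY,LLZZ}. The qualification conditions in this line of work concern the linearization at the unknown optimal control.

A second line of work uses a convexity that comes from randomization, and it is the closest to our method. Pfeiffer \cite{Pf} showed that the reachable laws of a finite-dimensional diffusion have convex closure, by using the Brownian motion on a short initial interval to choose between controls. He deduced a global Lagrange principle for finitely many strictly feasible inequality constraints. Pfeiffer, Tan and Zhou \cite{PTZ} proved duality for finitely many equalities and inequalities in a weak formulation, under a qualification condition of the kind used below. For static problems, see \cite{KP,Sa}. With infinitely many equalities and a fixed filtration there is a further difficulty. Randomization produces convex combinations only approximately, because Lyapunov's convexity theorem fails in infinite dimensions \cite{Uh,Sa}, and an approximately feasible control cannot be compared with the optimal one.

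We resolve this difficulty with an exact correction lemma (Lemma \ref{correct}). Call the constraint \emph{robustly feasible} if $G(u)\in K+z$ can be satisfied for all small $z$ in the closed linear span of the vectors $G(u)-k$, $k\in K$. For a nonconstant scalar equality constraint, this turns out to mean that $\E\,\phi(X(T))$ takes both signs. Assume the usual coercivity, Lipschitz and growth conditions (Assumption \ref{coef}), and that the controller can randomize arbitrarily early and independently of $\sC$ (Assumption \ref{rand}). Both hold in the setting of \cite{MST}. We prove the following.
\begin{enumerate}
\item If the constraint is robustly feasible, every locally optimal control minimizes $J+\la\mu,G\ra$ over all admissible controls, for some $\mu$. For differentiable data the maximum principle then holds with $\lambda=1$ (Theorems \ref{rule} and \ref{main}).
\item If $K$ contains a ball of a closed affine subspace of finite codimension, a nontrivial pair $(\lambda,\mu)$ with $\lambda\ge0$ and the same global property exists without robust feasibility. In particular the theorem of \cite{MST} follows.
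\item Both hypotheses in 1 are sharp. For trivial $\sC$, statement 1 fails for every information filtration that violates Assumption \ref{rand}. For finitely many Lipschitz terminal equalities, robust feasibility is necessary if the global rule with $\lambda=1$ is to hold for all continuous costs of our class (Section 5).
\end{enumerate}

Statement 1 is false in deterministic control. Take $dX=u\,dt$, $X(0)=0$, $|u|\le1$, and minimize $\E X(1)$ subject to $\E[X(1)-\sin X(1)]=0$. Among deterministic controls $u=0$ is optimal, and it admits only $\lambda=0$. Among adapted controls $u=0$ still satisfies the condition of \cite{MST}, but our theorem shows that it is not even locally optimal. We do not address the existence of optimal controls.

Section 2 contains the assumptions and the problem. In Section 3 we show that a penalization of the constraint is exact and derive the multiplier rule. The maximum principle is proved in Section 4, and Section 5 gives an application and the counterexamples. The Appendix collects what we need on forward and backward equations.

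\section{Problem formulation}

On a complete probability space $(\Omega,\sF,\PP)$, let $W$ be a real Brownian motion. Let $N$ be an independent Poisson random measure with intensity $\nu(de)\,dt$, where $\nu$ is $\sigma$-finite on a Borel set $E\subset\R$. Let $(\sF_t)_{t\le T}$ be their augmented filtration. The information of the controller is a subfiltration $\sI_t\subset\sF_t$ containing the null sets, and $\sC$ is a sub-$\sigma$-field of $\sF_T$.

The spaces $V,H,U,H_1$ are separable Hilbert spaces, with $V$ densely and continuously embedded in $H$, and $Y_1$ is a separable Banach space. Put $L^2_\nu=L^2(E,\nu;H)$. We write $M^2(\mathcal X)$ for the $(\sF_t)$-predictable elements of $L^2([0,T]\times\Omega;\mathcal X)$, and $S^2$ for the adapted c\`adl\`ag $H$-valued processes with $\E\sup_t\|X(t)\|_H^2<\infty$. Inner products are written $(\cdot,\cdot)$ and dualities $\la\cdot,\cdot\ra$. The control domain $U_{ad}\subset U$ is nonempty and closed.

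\begin{definition}
The set $\cA$ of admissible controls consists of the $(\sI_t)$-predictable, $U_{ad}$-valued elements of $M^2(U)$. For $u\in\cA$, $\|u\|$ is the norm in $M^2(U)$.
\end{definition}

\begin{assumption}\label{coef}
\begin{enumerate}
\item[(i)] The processes $A$ and $B$ take values in $\mathscr L(V,V^*)$ and $\mathscr L(V,H)$, and are weakly predictable and uniformly bounded. For some $\alpha>0$,
\[
2\la A(t)x,x\ra+\|B(t)x\|_H^2\le-\alpha\|x\|_V^2+C\|x\|_H^2,\qquad x\in V.
\]
\item[(ii)] The map $(b,g,\sigma):[0,T]\times\Omega\times H\times U\to H\times H\times L^2_\nu$ is predictable in $(t,\omega)$ and uniformly Lipschitz in $(x,u)$. Its value at $(x,u)=(0,0)$ belongs to $M^2$.
\item[(iii)] The map $(l,h):[0,T]\times\Omega\times H\times U\to\R\times H_1$ is predictable in $(t,\omega)$ and continuous in $(x,u)$. The map $(\Phi,\phi,\Psi):\Omega\times H\to\R\times Y_1\times H_1$ is $\sF_T$-measurable in $\omega$ and continuous in $x$. The map $\psi:[0,T]\times H\to\R^m$ is continuous. For some $\Lambda\in L^1([0,T]\times\Omega)$ and $\Lambda_T\in L^1(\Omega)$,
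\begin{gather*}
|l|+\|h\|^2\le\Lambda+C(\|x\|_H^2+\|u\|_U^2),\\
|\Phi|+\|\phi\|+\|\Psi\|^2\le\Lambda_T+C\|x\|_H^2,\qquad|\psi|\le C(1+\|x\|_H^2).
\end{gather*}
\end{enumerate}
\end{assumption}

\begin{assumption}\label{rand}
For every $\delta\in(0,T]$ there is an $\sI_\delta$-measurable random variable that is uniformly distributed on $[0,1]$ and independent of $\sC$.
\end{assumption}

If $\sI_t=\sF_t$ and $\sC\subset\sigma(N)$, a function of $W(\delta)$ will do. If $\sC$ is trivial, the assumption says exactly that $\sI_\delta$ is atomless for all $\delta>0$. The next assumption is not used in Section 3.

\begin{assumption}\label{smooth}
The maps $b,g,\sigma,l,h,\Phi,\phi,\Psi,\psi$ are G\^ateaux differentiable in $(x,u)$, with $\sigma$ regarded as $L^2_\nu$-valued. The derivatives of $h$ and $\Psi$ are uniformly bounded. The derivative of $l$ is bounded by $C(1+\|x\|_H+\|u\|_U)$, and those of $\Phi,\phi,\psi$ by $C(1+\|x\|_H)$.
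\end{assumption}

By Lemma \ref{see}, each $u\in\cA$ determines a unique solution $X^u\in S^2\cap M^2(V)$ of \eqref{state}. The map $G$ in \eqref{constraint} takes values in
\[
Y=Y_1\times C([0,T];\R^m)\times L^2\big(\Omega,\sC;L^2(0,T;H_1)\big)\times L^2(\Omega,\sC;H_1).
\]
Components that are not needed are deleted from $G$ and $Y$. Fix a nonempty closed convex set $K\subset Y$, and call $u\in\cA$ \emph{feasible} if $G(u)\in K$.

\begin{problem}\label{P}
Minimize $J(u)$ over the feasible controls.
\end{problem}

A feasible $\bar u$ is \emph{locally optimal} if $J(\bar u)\le J(u)$ for all feasible $u$ with $\|u-\bar u\|$ small enough.

\begin{definition}
A pair $(\lambda,\mu)\in[0,\infty)\times Y^*$ is a \emph{global multiplier} for a feasible control $\bar u$ if
\begin{equation}\label{mult}
\lambda J(u)+\la\mu,G(u)-k\ra\ge\lambda J(\bar u)\qquad\text{for all }u\in\cA,\ k\in K.
\end{equation}
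It is \emph{normal} if $\lambda=1$.
\end{definition}

Taking $k=G(\bar u)$, and then $u=\bar u$, shows that \eqref{mult} is equivalent to the two conditions
\begin{equation}\label{saddle}
\bar u\text{ minimizes }L:=\lambda J+\la\mu,G\ra\text{ over }\cA,\qquad\la\mu,k-G(\bar u)\ra\le0\ \text{ for }k\in K.
\end{equation}
A feasible control with a normal global multiplier is optimal. Since \eqref{mult} involves $\bar u$ only through $J(\bar u)$, the same multiplier then serves for every optimal control.

Finally, put
\[
D=\{G(u)-k:u\in\cA,\ k\in K\},\qquad D_R=\{G(u)-k:u\in\cA,\ \|u\|<R,\ k\in K\},
\]
and let $Z$ be the closed linear span of $D$. The constraint is \emph{robustly feasible} if $0\in\inte_ZD$. We shall see that it is enough to check $0\in D^\circ$, where
\[
D^\circ=\{z\in Z:\text{ for each }y\in Z\text{ there is }\varepsilon>0\text{ with }z+\varepsilon y\in\conv D\}
\]
is the algebraic interior of the convex hull. These sets depend neither on the cost nor on an optimal control.

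\section{Penalized optimal control problem}

Assumptions \ref{coef} and \ref{rand} are in force throughout this section.

\begin{lemma}\label{cont}
The set $\cA$ is complete, $J$ and $G$ are continuous on $\cA$, and $J$ is bounded on bounded sets. For each $u$, the set $\{\psi(t,X^u(t)):t\in[0,T]\}$ is compact in $L^1(\Omega;\R^m)$.
\end{lemma}

\begin{proof}
Since $U_{ad}$ is closed, $\cA$ is closed in $M^2(U)$. By Lemma \ref{see}, $u\mapsto X^u$ is Lipschitz into $S^2$, and the bound on $J$ follows. The process $X^u$ is a.s.\ continuous at each fixed time, so $(t,u)\mapsto X^u(t)$ is continuous into $L^2(\Omega;H)$.

By the growth conditions and Vitali's theorem, composition with $l,\Phi,\phi$ is continuous from $L^2$ to $L^1$, and composition with $h,\Psi$ is continuous from $L^2$ to $L^2$. In the same way, $(t,u)\mapsto\psi(t,X^u(t))$ is continuous into $L^1$. The remaining claims follow because $[0,T]$ is compact.
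\end{proof}

Suppose that $u,v\in\cA$ agree on $[0,\delta]$ and that $\Gamma\in\sI_\delta$. Then
\begin{equation}\label{paste}
w=\one_\Gamma v+\one_{\Gamma^c}u\ \text{ belongs to }\cA,\qquad X^w=\one_\Gamma X^v+\one_{\Gamma^c}X^u.
\end{equation}
Indeed, $w=u+\one_{(\delta,T]\times\Gamma}(v-u)$ is $(\sI_t)$-predictable. The three states agree on $[0,\delta]$ by uniqueness, and after time $\delta$ we apply \eqref{energy} on $\Gamma$ and on $\Gamma^c$.

The next lemma combines the early randomization of \cite{Pf} with an approximate Lyapunov argument as in \cite{Uh}. Put $\Theta(u)=(J(u),G(u),\|u\|^2)$.

\begin{lemma}\label{mix}
For $u,v\in\cA$ and $\theta\in[0,1]$ there are $w_n\in\cA$ such that
\[
\Theta(w_n)\to(1-\theta)\Theta(u)+\theta\,\Theta(v)\ \text{ in norm},\qquad\|w_n-u\|^2\to\theta\|v-u\|^2.
\]
Consequently $D_R$ and $\{(J(u),G(u)-k):u\in\cA,\ k\in K\}$ have convex closures.
\end{lemma}

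\begin{proof}
The controls $u\one_{[0,\delta]}+v\one_{(\delta,T]}$ tend to $v$ as $\delta\downarrow0$. By Lemma \ref{cont} and a diagonal argument, we may assume that $u=v$ on $[0,\delta]$ for some $\delta>0$. Let $\zeta$ be the variable given by Assumption \ref{rand}, and put
\[
\Gamma_n=\{n\zeta-\lfloor n\zeta\rfloor<\theta\},\qquad\chi_n=\one_{\Gamma_n}-\theta,\qquad w_n=\one_{\Gamma_n}v+\one_{\Gamma_n^c}u.
\]
We have $\E[\chi_nf(\zeta)]\to0$ when $f$ is the indicator of an interval. Since $|\chi_n|\le1$, the same holds for all $f\in L^1(0,1)$. Conditioning on $\zeta$ gives $\E[\chi_n\xi]\to0$ for every integrable real $\xi$. This extends in three ways.

(a) If $\xi$ is Bochner integrable in a Banach space, then $\E[\chi_n\xi]\to0$ in norm. This follows by approximating $\xi$ with simple functions.

(b) The convergence is uniform for $\xi$ in a compact subset of $L^1(\Omega;\R^m)$, since the maps $\xi\mapsto\E[\chi_n\xi]$ are $1$-Lipschitz.

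(c) If $\mathcal X$ is a separable Hilbert space and $\xi\in L^2(\Omega;\mathcal X)$, then $\E[\chi_n\xi\mid\sC]\to0$ in $L^2$. To see this, replace $\xi$ by its conditional expectation given $\sigma(\zeta)\vee\sC$. The latter is an $L^2$ limit of finite sums of terms $f(\zeta)\eta$, with $f$ bounded and $\eta\in L^2(\Omega,\sC;\mathcal X)$. For such a term, independence gives $\E[\chi_nf(\zeta)\eta\mid\sC]=\eta\,\E[\chi_nf(\zeta)]\to0$. The operators $\xi\mapsto\E[\chi_n\xi\mid\sC]$ are contractions, so (c) follows.

Each component of $\Theta(u)$ is the expectation, or the conditional expectation given $\sC$, of a random element $\xi(u)$ computed pathwise from $(X^u,u)$. By \eqref{paste},
\[
\xi(w_n)-(1-\theta)\xi(u)-\theta\xi(v)=\chi_n\big(\xi(v)-\xi(u)\big).
\]
Apply (b) to the $\psi$-component, (c) to the two conditional components, and (a) to the others. Finally,
\[
\|w_n-u\|^2=\E\Big[\one_{\Gamma_n}\int_0^T\|v-u\|_U^2\,dt\Big]\to\theta\|v-u\|^2.
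\]
The last assertion of the lemma follows because $K$ is convex.
\end{proof}

We now remove the error of approximation. The iteration is modelled on the open mapping theorem of Robinson and Ursescu \cite{Ro,Ur}, with Lemma \ref{mix} in place of convexity of the graph. A step of weight $\theta$ moves the control by order $\sqrt\theta$, but changes the cost only by order $\theta$.

\begin{lemma}[Exact correction]\label{correct}
Suppose that $\overline{D_R}$ contains the closed ball of $Z$ with centre $z$ and radius $a>0$. Put $M=\sup\{J(v):v\in\cA,\ \|v\|<R\}$ and
\[
d(u)=\dist(G(u)-z,K),\qquad\theta(u)=\frac{d(u)}{a+d(u)}.
\]
Then for all $u\in\cA$ and $\varepsilon>0$ there is $w\in\cA$ with $G(w)-z\in K$ and
\begin{equation}\label{corr}
J(w)\le(1-\theta(u))J(u)+\theta(u)M+\varepsilon,\qquad\|w-u\|\le\sqrt{\theta(u)}\,(R+\|u\|)+\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
Fix $R_1>\max(R,\|u\|)$, and let $M_1$ be the supremum of $|J|$ over the controls of norm less than $R_1$.

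\emph{Step 1.} We claim that for any control $u$ with $\|u\|<R_1$ and any $\varepsilon>0$, some $w\in\cA$ satisfies \eqref{corr}, $\|w\|<R_1$ and $d(w)\le\varepsilon$.

If $d(u)=0$, take $w=u$. Otherwise write $\theta=\theta(u)$, and choose $k\in K$ so that $y=G(u)-z-k$ satisfies $\|y\|<d(u)+\varepsilon/3$. Since $y\in Z\setminus\{0\}$, there are $v\in\cA$ with $\|v\|<R$ and $k'\in K$ such that
\[
\big\|G(v)-k'-z+ay/\|y\|\big\|<\varepsilon/3.
\]
We have $(1-\theta)k+\theta k'\in K$ and $(1-\theta)d(u)=\theta a$. Therefore
\[
\dist\big((1-\theta)G(u)+\theta G(v)-z,\,K\big)\le\big|(1-\theta)\|y\|-\theta a\big|+\varepsilon/3\le2\varepsilon/3.
\]
Also $J(v)\le M$ and $(1-\theta)\|u\|^2+\theta\|v\|^2<R_1^2$. So the control $w_n$ of Lemma \ref{mix} has the required properties for large $n$.

\emph{Step 2.} Let $\eta>0$, $\eta_n=4^{-n}\eta$ and $u_0=u$. Obtain $u_{n+1}$ from $u_n$ by Step 1 with tolerance $\eta_n$. For $n\ge1$ we have $\theta(u_n)\le\eta_{n-1}/a$, and hence
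\[
\|u_{n+1}-u_n\|\le2R_1\sqrt{\eta_{n-1}/a}+\eta_n,\qquad J(u_{n+1})-J(u_n)\le2M_1\eta_{n-1}/a+\eta_n.
\]
The sums over $n\ge1$ of both right-hand sides are finite and tend to $0$ with $\eta$. Thus $u_n$ converges to some $w\in\cA$. By continuity $d(w)=0$, so $G(w)-z\in K$. Adding the estimates for the step from $u_0$ to $u_1$ gives \eqref{corr} when $\eta$ is small.
\end{proof}

\begin{lemma}\label{open}
\begin{enumerate}
\item[(i)] We have $D^\circ=\inte_ZD=\bigcup_{R>0}\inte_Z\overline{D_R}$. In particular $D^\circ$ is open in $Z$ and convex, and robust feasibility is equivalent to $0\in D^\circ$.
\item[(ii)] Suppose that a feasible control exists and that $K$ contains a ball of a closed affine subspace of finite codimension in $Y$. Then $D^\circ\ne\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Lemma \ref{correct} gives $\inte_Z\overline{D_R}\subset\inte_ZD$, and clearly $\inte_ZD\subset D^\circ$. Now let $z\in D^\circ$. The sets $C_n=\overline{D_n}-z$ are closed, convex and increasing, and their union contains $\conv D-z$. Hence they contain $0$ for large $n$, and
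\[
Z=\bigcup_nn\big(C_n\cap(-C_n)\big).
\]
By Baire's theorem, some $C_n\cap(-C_n)$ has an interior point. Being convex and symmetric, it is a neighbourhood of $0$. Thus $z\in\inte_Z\overline{D_n}$.

(ii) There are a closed subspace $Y_0$ of finite codimension, a point $z_0$ and $\varepsilon>0$ such that $z_0+y\in D$ whenever $y\in Y_0$ and $\|y\|<\varepsilon$. Then $Y_0\subset Z$, and we can choose $z_1,\dots,z_j\in D$ whose classes form a basis of $Z/Y_0$. Since $0\in D$, the set $\conv D$ contains
\[
\Big\{\tfrac12(z_0+y)+\sum_it_iz_i:\ y\in Y_0,\ \|y\|<\varepsilon,\ t_i>0,\ \sum_it_i<\tfrac12\Big\},
\]
which is a nonempty open subset of $Z$.
\end{proof}

Part (ii) covers finitely many equalities and inequalities, together with running constraints $\E\,\psi(t,X(t))\le0$ for all $t$. We can now introduce the penalized problem, for a parameter $c\ge0$.

\begin{problem}\label{Pc}
Minimize $J_c(u)=J(u)+c\,\dist(G(u),K)$ over $\cA$.
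\end{problem}

Local exactness of such a penalty is known as calmness \cite{Bu}. Here it has a global consequence.

\begin{lemma}\label{calm}
A feasible control $\bar u$ is a local minimizer of $J_c$ if and only if it has a normal global multiplier with $\|\mu\|\le c$.
\end{lemma}

\begin{proof}
Given such a multiplier, \eqref{mult} yields $J(u)+c\|G(u)-k\|\ge J(\bar u)$ for all $u$ and $k$. So $\bar u$ minimizes $J_c$.

Conversely, let $\bar u$ be a local minimizer and let $u\in\cA$. Apply Lemma \ref{mix} to $\bar u$ and $u$ with a small $\theta>0$, so that $w_n$ is close to $\bar u$ for large $n$. As $\dist(\cdot,K)$ is convex and continuous,
\[
J_c(\bar u)\le\lim_nJ_c(w_n)\le(1-\theta)J_c(\bar u)+\theta J_c(u).
\]
Thus $\bar u$ is a global minimizer. It follows that the closure $S$ of $\{(J(u)-J(\bar u),G(u)-k)\}$ does not meet the open convex set $O=\{(s,y)\in\R\times Y:s+c\|y\|<0\}$.

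The set $S$ is convex by Lemma \ref{mix}, and $0\in S\cap\overline O$. By the Hahn--Banach theorem, some functional $\lambda s+\la\mu,y\ra$ is nonnegative on $S$ and negative on $O$. Since $(-1,0)\in O$, we have $\lambda>0$ and may take $\lambda=1$. Nonnegativity on $S$ is \eqref{mult}, and negativity on $O$ gives $\|\mu\|\le c$.
\end{proof}

\begin{theorem}[Multiplier rule]\label{rule}
Under Assumptions \ref{coef} and \ref{rand}, let $\bar u$ be locally optimal for Problem \ref{P}.
\begin{enumerate}
\item[(i)] If $0\in D^\circ$, then $\bar u$ has a normal global multiplier. In particular, $\bar u$ is globally optimal.
\item[(ii)] If $D^\circ\neq\emptyset$ and $0\notin D^\circ$, then $\bar u$ has a global multiplier $(0,\mu)$ with $\la\mu,G(u)-k\ra>0$ for some $u\in\cA$ and $k\in K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{open}, Lemma \ref{correct} applies with $z=0$, some $a>0$ and some $R>\|\bar u\|$. If $u$ is close to $\bar u$, then $\theta(u)$ is small. For small $\varepsilon$, the feasible control $w$ in \eqref{corr} is then close to $\bar u$, so $J(\bar u)\le J(w)$. Letting $\varepsilon\downarrow0$ gives $J(\bar u)\le(1-\theta(u))J(u)+\theta(u)M$, that is,
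\[
J(u)+\frac{M-J(\bar u)}{a}\,\dist(G(u),K)\ge J(\bar u).
\]
Lemma \ref{calm} now gives a normal global multiplier, with $\|\mu\|\le(M-J(\bar u))/a$.

(ii) Separate $0$ from the open convex set $D^\circ$ in $Z$, and extend the functional to $Y$. This gives $\mu\in Y^*$ that is positive on $D^\circ$, which is a subset of $D$. If $z\in D$ and $z_0\in D^\circ$, then $(1-t)z+tz_0\in D^\circ$ for $0<t\le1$. Hence $\la\mu,z\ra\ge0$, which is \eqref{mult} with $\lambda=0$.
\end{proof}

\begin{remark}
The classical linearized qualification implies $0\in D^\circ$. Suppose that $U_{ad}$ is convex and $G$ is Fr\'echet differentiable at a feasible $\bar u$. Suppose also that the vectors $G(\bar u)+G'(\bar u)(u-\bar u)-k$, with $k\in K$ and $u$ in a bounded subset of $\cA$, cover the ball of radius $a$ about $0$ in $Y$. Use the controls $\bar u+\varepsilon(u-\bar u)$ and the points $(1-\varepsilon)G(\bar u)+\varepsilon k$ of $K$. For large $R$, the support function of $D_R$ is then at least $\varepsilon a-o(\varepsilon)$, uniformly on the unit sphere of $Y^*$. So the convex set $\overline{D_R}$ contains a ball about $0$. The example in the Introduction shows that the converse fails.
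\end{remark}

\section{Stochastic Maximum Principle}

We now add Assumption \ref{smooth}. Fix $\bar u\in\cA$ with state $\bar X$, a number $\lambda\ge0$, and $\mu=(\mu_1,\mu_2,\mu_3,\mu_4)\in Y^*$. Here $\mu_1\in Y_1^*$, $\mu_2$ is a deterministic $\R^m$-valued measure on $[0,T]$, and $\mu_3,\mu_4$ are square integrable and $\sC$-measurable. Let $\kappa$ be the orthogonal projection of $\mu_3$ onto $M^2(H_1)$, and put
\[
\hat l(t,x,u)=\lambda l(t,x,u)+(\kappa(t),h(t,x,u)),\qquad\hat\Phi(x)=\lambda\Phi(x)+\la\mu_1,\phi(x)\ra+(\mu_4,\Psi(x)).
\]
The process $h(t,X^u(t-),u(t))$ is predictable. Therefore the Lagrangian in \eqref{saddle} is $L(u)=\mathcal L(X^u,u)$, where
\[
\mathcal L(X,u)=\E\Big[\int_0^T\hat l(t,X(t),u(t))\,dt+\int_{[0,T]}\psi(t,X(t))\cdot\mu_2(dt)+\hat\Phi(X(T))\Big].
\]
The Hamiltonian is
\[
\cH(t,x,u,p,q,r)=(b(t,x,u),p)+(g(t,x,u),q)+(\sigma(t,\cdot,x,u),r)_{L^2_\nu}+\hat l(t,x,u).
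\]
Derivatives of $b,g,\sigma,\hat l$ are evaluated at $(t,\bar X(t-),\bar u(t))$, and those of $\cH$ also at $(p(t),q(t),r(t))$. We write $\psi_x(t)$ for $\psi_x(t,\bar X(t))$. The adjoint equation is
\begin{equation}\label{adj}
\left\{\begin{aligned}
dp(t)={}&-[A^*(t)p(t)+B^*(t)q(t)+\cH_x(t)]\,dt-\psi_x(t)^*\mu_2(dt)\\
&+q(t)\,dW(t)+\int_Er(t,e)\,\tilde N(de,dt),\\
p(T)={}&\hat\Phi_x(\bar X(T)).
\end{aligned}\right.
\end{equation}
Let $(p,q,r)\in M^2(V)\times M^2(H)\times M^2(L^2_\nu)$ be its solution given by Lemma \ref{bsee}.

Denote by $\Pi$ the orthogonal projection of $M^2(U)$ onto the $(\sI_t)$-predictable processes; it is the identity when $\sI_t=\sF_t$. As in \cite{FL}, we use the adjacent cone
\[
\mathcal T(w)=\{v\in U:\dist(w+\rho v,U_{ad})=o(\rho)\text{ as }\rho\downarrow0\},\qquad w\in U_{ad}.
\]
It contains $U_{ad}-w$ when $U_{ad}$ is convex.

\begin{lemma}\label{var}
Let $v$ be a bounded $(\sI_t)$-predictable process with $v(t)\in\mathcal T(\bar u(t))$ a.e., a.s. Then there are $u^\rho\in\cA$ such that, as $\rho\downarrow0$,
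\[
L(u^\rho)-L(\bar u)=\rho\,\E\int_0^T(\cH_u(t),v(t))\,dt+o(\rho).
\]
\end{lemma}

\begin{proof}
Fix a dense sequence in $U_{ad}$. Let $u^\rho(t,\omega)$ be its first term whose distance from $\bar u+\rho v$ is less than $\dist(\bar u+\rho v,U_{ad})+\rho^2$. This process is $(\sI_t)$-predictable. The quantity $\rho^{-1}\|u^\rho-\bar u-\rho v\|_U$ is at most $\|v\|_U+\rho$ and tends to $0$ almost everywhere. Hence $u^\rho\in\cA$ and $u^\rho=\bar u+\rho v+o(\rho)$ in $M^2(U)$.

Let $z$ solve the linear equation \eqref{lin} with $(f_1,f_2,f_3)=(b_uv,g_uv,\sigma_uv)$. For $\varphi=b,g,\sigma$, the Lipschitz bound, differentiability and dominated convergence give
\[
\varphi(\cdot,\bar X+\rho z,u^\rho)-\varphi(\cdot,\bar X,\bar u)-\rho(\varphi_xz+\varphi_uv)=o(\rho)\quad\text{in }M^2.
\]
So $\bar X+\rho z$ solves the equation of $X^{u^\rho}$ up to errors $o(\rho)$ in the coefficients. By \eqref{energy}, $X^{u^\rho}=\bar X+\rho z+o(\rho)$ in $S^2$.

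By Assumption \ref{smooth} and the Cauchy--Schwarz inequality, $\mathcal L$ is Lipschitz on bounded subsets of $S^2\times M^2(U)$. Thus $L(u^\rho)=\mathcal L(\bar X+\rho z,\bar u+\rho v)+o(\rho)$. Dominated convergence now gives
\[
L(u^\rho)-L(\bar u)=\rho\,\ell(z)+\rho\,\E\int_0^T(\hat l_u,v)\,dt+o(\rho),
\]
with $\ell$ as in \eqref{ell}. By \eqref{dual}, $\ell(z)=\E\int_0^T[(b_uv,p)+(g_uv,q)+(\sigma_uv,r)]\,dt$, which proves the lemma.
\end{proof}

\begin{theorem}[Maximum principle]\label{main}
Let Assumptions \ref{coef}--\ref{smooth} hold, and let $\bar u$ be locally optimal for Problem \ref{P}. Suppose that the constraint is robustly feasible or, equivalently, that $0\in D^\circ$. Then there is $\mu\in Y^*$ such that, with $\lambda=1$:
\begin{enumerate}
\item[(a)] $\bar u$ minimizes $\lambda J+\la\mu,G\ra$ over all of $\cA$;
\item[(b)] $\la\mu,k-G(\bar u)\ra\le0$ for every $k\in K$;
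\item[(c)] for almost every $(t,\omega)$, the solution of \eqref{adj} satisfies
\begin{equation}\label{smp}
\big((\Pi\cH_u)(t),v\big)\ge0\qquad\text{for all }v\in\mathcal T(\bar u(t)).
\end{equation}
\end{enumerate}
The same $\mu$ serves for all optimal controls.

Without robust feasibility, (a)--(c) hold with $\lambda=1$ and some $\mu$ if and only if $\bar u$ is a local solution of Problem \ref{Pc} for some $c$. They hold with some nonzero pair $(\lambda,\mu)$, $\lambda\ge0$, whenever $D^\circ\ne\emptyset$, and in particular under the hypothesis of Lemma \ref{open}(ii).
\end{theorem}

\begin{proof}
In view of \eqref{saddle}, Lemma \ref{calm} and Theorem \ref{rule}, it remains to show that (a) implies (c). By (a) and Lemma \ref{var},
\begin{equation}\label{int}
\E\int_0^T\big((\Pi\cH_u)(t),v(t)\big)\,dt\ge0
\end{equation}
for every $v$ as in that lemma. Consider the set
\[
\Sigma=\{(t,\omega,v):\ \|v\|_U\le1,\ v\in\mathcal T(\bar u(t,\omega)),\ ((\Pi\cH_u)(t,\omega),v)<0\}.
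\]
The limit in the definition of $\mathcal T$ may be taken along rational $\rho$. So $\Sigma$ is measurable for the product of the $(\sI_t)$-predictable $\sigma$-field and $\mathscr B(U)$.

By the measurable projection and selection theorems \cite[Theorems III.22 and III.23]{CV}, the projection $\Sigma_0$ of $\Sigma$ on $[0,T]\times\Omega$ is measurable for the completed predictable $\sigma$-field, and $\Sigma$ has a measurable selection over $\Sigma_0$. Extend the selection by $0$ and take a predictable version. This contradicts \eqref{int} unless $\Sigma_0$ is null.
\end{proof}

\begin{corollary}\label{scalar}
Under Assumptions \ref{coef} and \ref{smooth}, let $\sI_t=\sF_t$, let $U_{ad}$ be convex, and let the only constraint be the scalar equality $\E\,\phi(X(T))=0$. For every locally optimal $\bar u$ there is $(\lambda,\mu)\ne0$, with $\lambda\ge0$, such that $\bar u$ minimizes $\lambda J(u)+\mu\,\E\,\phi(X^u(T))$ over $\cA$ and
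\[
(\cH_u(t),w-\bar u(t))\ge0\quad\text{for all }w\in U_{ad},\quad\text{a.e., a.s.}
\]
One can take $\lambda=1$ if $u\mapsto\E\,\phi(X^u(T))$ takes both signs or vanishes identically.
\end{corollary}

\begin{proof}
Assumption \ref{rand} holds with $\sC$ trivial, and Lemma \ref{open}(ii) applies because $Y=\R$. In the last two cases $0\in D^\circ$, with $Z=\R$ and $Z=\{0\}$ respectively.
\end{proof}

The hypotheses of \cite{MST} imply Assumptions \ref{coef} and \ref{smooth}, so the corollary contains the main theorem of that paper. Note also that, by (a), $\bar u$ solves a problem without state constraints. Any other necessary condition for such problems, for instance one of Peng's type \cite{DM,LZ}, therefore holds with the same $(\lambda,\mu)$ whenever its hypotheses are met by the system and by $L$.

\section{An application, and sharpness of the hypotheses}

We first verify robust feasibility for a nonlinear equation with infinitely many conditional constraints.

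\begin{example}[Prescribing the mean in every jump scenario]
Let $\mathcal O\subset\R^n$ be a bounded domain, $H=L^2(\mathcal O)$, $V=H^1_0(\mathcal O)$ and $A=\Delta$. Assume $\nu(E)<\infty$, $\sI_t=\sF_t$ and $\sC=\sigma(N)$. Let $U=H_1=H\times L^2_\nu$, which is the $L^2$ space of a finite measure, and put
\[
(b,\sigma)(t,x,u)=h(t,x,u)=f(t,x)+u-\sin u,
\]
with the sine taken pointwise. Here $f$ is bounded, and $f,B,g$ and the cost are otherwise arbitrary subject to Assumptions \ref{coef} and \ref{smooth}. The closed set $U_{ad}$ need only satisfy $\sup_{y\in U}\dist(y,U_{ad})<\infty$; it may be $U$ itself, or a discrete set.

Let $G(u)=\E[h(\cdot,X^u,u)\mid\sC]$, and let $Y_0\subset Y$ be the closed subspace of processes that are predictable for the filtration of $N$. Then $G$ takes values in $Y_0$, and conditioning on $\sC$ commutes with integration against $\tilde N$. Both facts follow by density from the case of integrands $\one_{(s,t]}\xi\xi'$, where $\xi$ and $\xi'$ are functions of $W$ and of $N$, respectively, up to time $s$. Conditioning also annihilates the $dW$ integral. Hence $\E[X^u(t)\mid\sC]=y_{G(u)}(t)$, where for $k=(k_1,k_2)\in Y_0$
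\[
dy_k=(\Delta y_k+k_1)\,dt+\int_Ek_2\,\tilde N(de,dt),\qquad y_k(0)=x_0.
\]
Let $\mathcal K\subset S^2$ be a closed convex set containing at least one $y_k$. For example, $\mathcal K$ may prescribe the whole path or its terminal value. The requirement $\E[X^u(\cdot)\mid\sC]\in\mathcal K$ reads $G(u)\in K$, with $K=\{k\in Y_0:y_k\in\mathcal K\}$ closed and convex.

We claim that $D^\circ=Z=Y_0$. Given $y\in Y_0$ with finitely many values, replace each value by a point of $U_{ad}$ at bounded distance. This gives $u\in\cA$ with $\|u-y\|\le C$ and $\|G(u)-y\|\le C$. By density there is a constant $C'$ with the following property: for each $a>0$ and all large $R$, every $y\in Y_0$ of norm $a+C'$ lies within $C'$ of $D_R$. The support function of $D_R$ is then at least $a$ on the unit sphere of $Y_0$. So the convex set $\overline{D_R}$ contains the ball of radius $a$, and the claim follows from Lemma \ref{open}.

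Thus every such constraint can be met exactly, and Theorem \ref{main} holds with $\lambda=1$ at every locally optimal control. On the other hand, if $U_{ad}=U$ and $g$ does not depend on $u$, the G\^ateaux derivative of $G$ at $u=0$ is zero.
\end{example}

The next result shows that, for trivial $\sC$, Assumption \ref{rand} describes exactly the information filtrations for which Theorem \ref{main} holds.

\begin{proposition}
Suppose that $\sI_\delta$ has an atom for some $\delta\in(0,T]$. Then there is a problem satisfying Assumptions \ref{coef} and \ref{smooth}, with one robustly feasible constraint $\E\,\phi(X(T))=0$, and an optimal control for which \eqref{smp} forces $\lambda=0$.
\end{proposition}

\begin{proof}
Let $\Gamma$ be the atom. Take $V=H=U=\R$, $U_{ad}=[-1,1]$, $l=0$ and
\[
dX=\delta^{-1}\one_{[0,\delta]}u\,dt,\quad X(0)=0,\qquad\Phi(x)=\one_\Gamma x,\qquad\phi(x)=\one_\Gamma(x-\sin x).
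\]
Constant controls show that $0\in\inte D$. The variable $X(T)$ is $\sI_\delta$-measurable, hence constant on $\Gamma$, and feasibility means that this constant is $0$. So $J$ vanishes on the feasible set and $\bar u=0$ is optimal. As $\phi_x(0)=0$, we have $\E p(t)=\lambda\PP(\Gamma)$. Condition \eqref{smp} gives $\Pi\cH_u=0$, and so $0=\E\int_0^\delta\cH_u\,dt=\lambda\PP(\Gamma)$.
\end{proof}

For finitely many Lipschitz equalities, no weaker condition on the system and the constraint can replace robust feasibility in Theorem \ref{rule}(i).

\begin{proposition}
Under Assumptions \ref{coef} and \ref{rand}, let the only constraint be $\E\,\phi(X(T))=0$, where $\dim Y_1<\infty$ and $\phi$ is Lipschitz in $x$ uniformly in $\omega$. Let $\bar u$ be feasible. The following are equivalent:
\begin{enumerate}
\item[(i)] the constraint is robustly feasible;
\item[(ii)] $\bar u$ has a normal global multiplier for every cost $(l,\Phi)$ that satisfies Assumption \ref{coef}(iii) and makes $\bar u$ optimal.
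\end{enumerate}
\end{proposition}

\begin{proof}
Theorem \ref{rule} shows that (i) implies (ii). Suppose that (i) fails. By Lemma \ref{open} and the proof of Theorem \ref{rule}(ii), there is $\mu_0$ such that $\la\mu_0,G\ra$ is nonnegative on $\cA$ and positive at some $v$. By continuity we may assume that $v=\bar u$ on $[0,2\delta]$ for some $\delta\in(0,T/2)$. Put
\[
\xi(u)=\la\mu_0,\phi(X^u(T))-\phi(\bar X(T))\ra,\qquad Q=\E[\phi(X^v(T))-\phi(\bar X(T))\mid\sI_\delta].
\]
For some $c>0$, the event $\Gamma=\{\la\mu_0,Q\ra>c,\ \|Q\|<1/c\}$ has positive probability. Since $\sI_\delta$ is atomless, there is a nonnegative $\gamma\in L^2(\sI_\delta)$ that is essentially unbounded on $\Gamma$.

For $u\in\cA$ and $s\in(\delta,2\delta]$, let $u^s=u\one_{[0,s]}+\bar u\one_{(s,T]}$. By \eqref{energy} and Jensen's inequality,
\[
\E\big[|\xi(u^s)|\mid\sF_s\big]\le C_1\|X^u(s)-\bar X(s)\|_H,
\]
with $C_1$ independent of $u$ and $s$. Define
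\[
J(u)=\E\Big[\frac{C_1}{\delta}\int_\delta^{2\delta}\gamma\,\|X^u(s)-\bar X(s-)\|_H\,ds-\gamma\,\xi(u)\Big].
\]
This cost satisfies Assumption \ref{coef}(iii), and $J(\bar u)=0$.

Let $u$ be feasible, so that $\E\,\xi(u)=0$. For $\Gamma'\in\sI_\delta$, apply $\la\mu_0,G\ra\ge0$ to the control $\one_{\Gamma'}u^s+\one_{\Omega\setminus\Gamma'}u$. By \eqref{paste}, this gives $\E[\one_{\Gamma'}(\xi(u^s)-\xi(u))]\ge0$. Hence
\[
\E[\gamma\xi(u)]\le\E[\gamma\xi(u^s)]\le C_1\E\big[\gamma\|X^u(s)-\bar X(s)\|_H\big].
\]
Averaging over $s$ gives $J(u)\ge0$, so $\bar u$ is optimal.

Now let $\Gamma_n=\Gamma\cap\{\gamma>n\}$ and $u_n=\one_{\Gamma_n}v+\one_{\Gamma_n^c}\bar u$. Then $\PP(\Gamma_n)>0$, and \eqref{paste} gives
\[
J(u_n)\le-nc\,\PP(\Gamma_n),\qquad\|G(u_n)\|\le\PP(\Gamma_n)/c.
\]
For any $\mu$, therefore, $J(u_n)+\la\mu,G(u_n)\ra<0$ when $n$ is large. So (ii) fails.
\end{proof}

\begin{example}
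Take $U_{ad}=U=H_1=\R$, $\sI_t=\sF_t$, $b=g=\sigma=0$, $l=u$ and $\Phi=0$, with the single constraint $\E[h(\cdot,u(\cdot))\mid\sC]=0$.

(a) \emph{The condition $D^\circ\neq\emptyset$ cannot be omitted from the last statement of Theorem \ref{main}.} Let $\sC$ be trivial and $h=tu$. Feasible controls have cost $0$, so $\bar u=0$ is optimal. Condition \eqref{smp} reads $\lambda+t\mu(t)=0$ with $\mu\in L^2(0,T)$, which forces $(\lambda,\mu)=0$.

(b) \emph{Independence of $\sC$ cannot be omitted from Assumption \ref{rand}.} Let $\sC=\sF_T$ and $h=u-\sin u$. Then $D=Z=M^2(\R)$, so the constraint is robustly feasible. The only feasible control is $\bar u=0$, and \eqref{smp} gives $\lambda=0$. Thus the theorem does not extend to almost sure constraints.
\end{example}

\appendix
\section{Appendix}

For $A,B$ as in Assumption \ref{coef}(i), consider
\begin{equation}\label{gen}
dX=[AX+f+b(t,X)]\,dt+[BX+g(t,X)]\,dW+\int_E\sigma(t,e,X(t-))\,\tilde N(de,dt),
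\end{equation}
with a given initial value in $H$. Here $f\in M^2(V^*)$, and $F=(b,g,\sigma)$ satisfies Assumption \ref{coef}(ii) without the control variable.

\begin{lemma}[\cite{GK,Gy}; see also \cite{BGV,MST}]\label{see}
Equation \eqref{gen} has a unique solution $X\in S^2\cap M^2(V)$. Let $X'$ be a solution for data $(f',F')$ of the same kind. Then, for $s\in[0,T]$ and $\Gamma\in\sF_s$,
\begin{equation}\label{energy}
\begin{aligned}
\E\Big[\one_\Gamma\sup_{s\le t\le T}\|X(t)-X'(t)\|_H^2\Big]\le C\,\E\Big[\one_\Gamma\Big(&\|X(s)-X'(s)\|_H^2\\
&+\int_s^T\big(\|f-f'\|_{V^*}^2+\|(F-F')(t,X'(t))\|^2\big)dt\Big)\Big].
\end{aligned}
\end{equation}
The constant depends only on $T$, the constants in Assumption \ref{coef}(i), and the Lipschitz constant of $F$.
\end{lemma}

Inequality \eqref{energy} is the usual energy estimate applied on $[s,T]$ to $\one_\Gamma(X-X')$. The factor $\one_\Gamma$ passes inside the stochastic integrals because $\Gamma\in\sF_s$.

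We construct the adjoint process by the transposition method of \cite{LZ}. For measure terms in equations without jumps, see \cite{FL,HLT}. The notation and assumptions are those of Section 4. For $(f_1,f_2,f_3)\in M^2(V^*)\times M^2(H)\times M^2(L^2_\nu)$, let $z$ be the solution, with $z(0)=0$, of
\begin{equation}\label{lin}
dz=[(A+b_x)z+f_1]\,dt+[(B+g_x)z+f_2]\,dW+\int_E[\sigma_xz(t-)+f_3]\,\tilde N(de,dt),
\end{equation}
and put
\begin{equation}\label{ell}
\ell(z)=\E\Big[\int_0^T(\hat l_x,z)\,dt+\int_{(0,T]}\psi_x(t)z(t)\cdot\mu_2(dt)+(\hat\Phi_x(\bar X(T)),z(T))\Big].
\end{equation}

\begin{lemma}\label{bsee}
There is a unique $(p,q,r)\in M^2(V)\times M^2(H)\times M^2(L^2_\nu)$ such that
\begin{equation}\label{dual}
\ell(z)=\E\int_0^T\big[\la f_1,p\ra+(f_2,q)+(f_3,r)_{L^2_\nu}\big]\,dt
\end{equation}
for all $(f_1,f_2,f_3)$. It solves \eqref{adj} in the following sense. For $w\in V$, put $\xi=(\hat\Phi_x(\bar X(T)),w)$ and
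\[
\Xi(t)=\int_0^t\big[\la Aw,p\ra+(Bw,q)+(\cH_x,w)\big]\,ds+\int_{(0,t]}\psi_x(s)w\cdot\mu_2(ds).
\]
Then, for almost every $(t,\omega)$,
\begin{equation}\label{weak}
(p(t),w)=\xi+\Xi(T)-\Xi(t)-\int_t^T(q,w)\,dW-\int_t^T\!\!\int_E(r,w)\,\tilde N(de,ds).
\end{equation}
\end{lemma}

\begin{proof}
The functional $\ell$ is bounded on $S^2$, and $(f_1,f_2,f_3)\mapsto z$ is linear and bounded by Lemma \ref{see}. The Riesz representation theorem gives the first assertion.

Fix $w\in V$. The process $\Xi$ is adapted and its total variation is square integrable. By the martingale representation theorem for $(W,N)$ (see \cite{TL}), there are $q'\in M^2(\R)$ and $r'\in M^2(L^2(E,\nu))$ with
\[
\E[\xi+\Xi(T)\mid\sF_t]=\E[\xi+\Xi(T)]+\int_0^tq'\,dW+\int_0^t\!\!\int_Er'\,\tilde N(de,ds).
\]
Put $y(t)=\E[\xi+\Xi(T)\mid\sF_t]-\Xi(t)$. Then \eqref{weak} holds with $(y,q',r')$ in place of $((p,w),(q,w),(r,w))$. It remains to identify the two triples.

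Take $a_1,a_2\in M^2(\R)$ and $a_3\in M^2(L^2(E,\nu))$, and set
\[
\eta(t)=\int_0^ta_1\,ds+n(t),\qquad n(t)=\int_0^ta_2\,dW+\int_0^t\!\!\int_Ea_3\,\tilde N(de,ds).
\]
The process $z=\eta w$ solves \eqref{lin} with
\[
f_1=a_1w-\eta(t-)(A+b_x)w,\quad f_2=a_2w-\eta(t-)(B+g_x)w,\quad f_3=a_3w-\eta(t-)\sigma_xw.
\]
Inserting this in \eqref{dual} and collecting the terms that contain $\eta$ gives
\begin{equation}\label{test}
\E\Big[\eta(T)\xi+\int_{(0,T]}\eta\,d\Xi\Big]=\E\int_0^T\Big[a_1(p,w)+a_2(q,w)+\int_Ea_3(r,w)\,d\nu\Big]dt.
\end{equation}
Now $d\Xi$ has an adapted density with respect to the deterministic measure $dt+|\mu_2|(dt)$, and $n$ is a martingale. Hence $\E\int n\,d\Xi=\E[n(T)\Xi(T)]$. By Fubini's theorem and the It\^o isometry, the left side of \eqref{test} equals
\[
\E\int_0^Ta_1\big(\xi+\Xi(T)-\Xi(t)\big)\,dt+\E\big[n(T)(\xi+\Xi(T))\big]=\E\int_0^T\Big[a_1y+a_2q'+\int_Ea_3r'\,d\nu\Big]dt.
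\]
As $a_1,a_2,a_3$ are arbitrary, the two triples coincide almost everywhere.
\end{proof}

\end{document}
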